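# Precision matrix estimation from one matrix variate normal instance without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gemini estimator recovers a sparse Kronecker precision matrix from a single $f\times m$ data matrix, provided that both factors have bounded spectra. We show that this assumption can be removed. Let $N=m\wedge f$ and $L=\log(m\vee f)$, and let both precision factors have at most $d$ nonzero entries per row. For arbitrary positive definite factors, one matrix gives relative operator norm error $O(d\sqrt{L/N})$ once $N\gtrsim d^4L^7$, and this rate is minimax optimal. The graph of one factor can be recovered with no assumption on the other. A second estimator allows replicates and attains, to first order, the rate available for each factor when the other is known. It depends on the condition number only through a logarithm in a second-order term. We also show that the corresponding guarantee for the covariance matrix fails without an eigenvalue condition. The estimators use exhaustive search, so the results are statistical and not computational.

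## 1. Introduction

Gene expression arrays and spatiotemporal recordings are often dependent along both rows and columns, and they often come without replicates. A standard model for such data is
$$X(1),\dots,X(n)\ \text{i.i.d.}\sim\mathcal N_{f,m}(0,A\otimes B).\tag{1}$$
Here $A$ is the $m\times m$ column covariance and $B$ is the $f\times f$ row covariance. The zeros of $\Omega=A^{-1}$ and $\Pi=B^{-1}$ describe two conditional independence graphs. We write $\Sigma=A\otimes B$, $\Theta=\Omega\otimes\Pi$, $N=m\wedge f$ and $L=\log(m\vee f)$.

Zhou [21] showed that sparsity makes estimation possible even when $n=1$. Her Theorem 3.1 bounds the relative operator norm error of the Gemini estimator, for both $\Sigma$ and $\Theta$, by
$$O\Big(\sqrt{(|\Omega|_{0,\rm off}\vee1)L/(nf)}+\sqrt{(|\Pi|_{0,\rm off}\vee1)L/(nm)}\Big),\tag{2}$$
where $|\cdot|_{0,\rm off}$ counts nonzero off-diagonal entries. Her Theorem 3.3 replaces the square root of each count by the row sparsity times the squared matrix $\ell_1$ norm of the inverse correlation matrix. Both theorems assume condition (A2): the eigenvalues of $A$ and $B$ are bounded away from zero and infinity.

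This condition excludes random walks and many other sparse models, and the method needs some such restriction. If $B$ is an AR(1) covariance whose parameter tends to one, then for $n=1$ all sample correlations between columns tend to $\pm1$, even when $A=I$. One would like to decorrelate the rows first. But estimating $B$ meets the same difficulty with $A$, and there is no second matrix for sample splitting.

### 1.1. Our approach and contributions

We break this circle in two ways.

1. Theorem 3.1 removes (A2) entirely for $n=1$. We first whiten the rows in all but $O(dL)$ directions. The remaining directions are unknown and may carry arbitrarily large variance. We then build a dictionary in which sparse regression removes them.
2. Theorem 3.2 treats general $n$ and a nearly full range of degrees. We estimate a conditional variance by the code length of a column. A mixture code predicts some column well, and repeated self-convolution turns that prediction into a reliable code for any prescribed column.
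3. Theorem 3.3 shows that the rates are optimal. It also shows that the covariance half of (2) has no analogue free of (A2).

Section 2 defines the estimators. Section 3 states the results and reviews earlier work. Section 4 presents the main technical estimates, and Section 5 concludes. All proofs are in the appendices.

### 1.2. Notation

Let $\mathcal S_m(d)$ be the set of positive definite $m\times m$ matrices whose inverse has at most $d$ nonzero entries in each row, including the diagonal. Let $\Lambda_A$ be the operator norm of the zero–one matrix $(\mathbb I(\Omega_{ij}\ne0))$, and define $\Lambda_B$ likewise. For $A\in\mathcal S_m(d)$,
$$1\le\Lambda_A\le\min\big\{d,\ 1+\sqrt{|\Omega|_{0,\rm off}}\big\}.\tag{3}$$
A symmetric matrix $\hat\Omega$ is *$\eta$-accurate* for $\Omega$ if
$$|\hat\Omega_{ij}-\Omega_{ij}|\le\eta\sqrt{\Omega_{ii}\Omega_{jj}}\;\mathbb I(\Omega_{ij}\neq0)\quad\text{for all }i,j.$$
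Such an estimate has no false edges, and it contains every edge whose absolute partial correlation exceeds $\eta$. By entrywise domination, it also satisfies
$$\|\hat\Omega-\Omega\|_2\le\eta\Lambda_A\|\Omega\|_2.\tag{4}$$

For $\Gamma,\Gamma'\succ0$ put $G(\Gamma,\Gamma')=\Gamma^{1/2}(\Gamma+\Gamma')^{-1}\Gamma^{1/2}$, so that $0\prec G\prec I$. We write $P_{\mathcal L}$ and $P_{\mathcal L}^\perp$ for the projections onto a subspace and its orthogonal complement. The letters $c,C,c_0,C_0,C_1,\dots$ denote positive absolute constants, and $C_0$ is chosen last and large. We assume $m\vee f\ge3$.

## 2. The model and the method

We describe the estimation of $\Omega$. For $\Pi$, transpose the data.

### 2.1. Reduction to conditional variances

Stack the replicates into an $nf\times m$ matrix $X$ with columns $x^1,\dots,x^m$. Consider $w=e_i+ae_j$ with $j\ne i$, where $a=0$ is allowed. Let $D(w)$ be its support, and put $x_w^l=x^l-w_lx^i$ for $l\ne i$. Then
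$$x^i=\sum_{l\ne i}\beta_lx_w^l+\varepsilon_w,\qquad\beta_l=-\frac{(\Omega w)_l}{w^T\Omega w},\qquad\varepsilon_w=\frac{X\Omega w}{w^T\Omega w}.\tag{5}$$
If $A\in\mathcal S_m(d)$, at most $2d$ coefficients are nonzero. The noise has law $\mathcal N(0,\sigma_w^2I_n\otimes B)$ with $\sigma_w^{-2}=w^T\Omega w$. It is independent of $(x_w^l)_{l\ne i}$, because $(\Omega w)^TA(e_l-w_le_i)=0$.

Suppose we have estimates $\hat\omega(w)$ of $w^T\Omega w$ and a tolerance $\tau$. Set $\hat\Omega_{ii}=\hat\omega(e_i)$. For $i<j$, choose $a\in2^{\mathbb Z}$ with $1/2\le a^2\hat\Omega_{jj}/\hat\Omega_{ii}<2$, and set
$$\tilde\Omega_{ij}=\frac{\hat\omega(e_i+ae_j)-\hat\omega(e_i-ae_j)}{4a},\qquad
\hat\Omega_{ij}=\hat\Omega_{ji}=\tilde\Omega_{ij}\,\mathbb I\Big(|\tilde\Omega_{ij}|>2\tau\sqrt{\hat\Omega_{ii}\hat\Omega_{jj}}\Big).\tag{6}$$

### 2.2. The estimator for one matrix

Let $n=1$, and put
$$p=\lfloor c_0N\rfloor,\qquad r=\lceil C_1dL\rceil,\qquad k=\lceil C_2dL^3\rceil,\qquad t_0=\lceil\log_2p\rceil.$$
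For a list $\mathcal D$ of vectors, let $\operatorname{res}(y;\mathcal D)$ be the shortest residual obtained by regressing $y$ on at most $4dk$ members of $\mathcal D$.

Steps 1–3 use only the first $p$ rows of $X$, and there $B$ denotes the corresponding $p\times p$ block. Split the columns into four blocks of nearly equal size. Steps 1 and 2 are run separately for each block $H$, with $h=|H|$ and $J=H^c$.

*Step 1: rough whitening.* Consider pairs $(A',B')$ with $A'\in\mathcal S_m(d)$ and $B'\succ0$. Call such a pair *acceptable* if, for every $A''\in\mathcal S_m(d)$ with $\operatorname{tr}G(A'_{HH},A''_{HH})=h/2$, the $r$th largest and $r$th smallest eigenvalues of
$$B'^{-1/2}X_H(A'_{HH}+A''_{HH})^{-1}X_H^TB'^{-1/2}\tag{7}$$
lie in $[h/4,h]$. Choose an acceptable pair $(\hat A,\hat B)$, and replace $X$ by $\hat B^{-1/2}X$.

*Step 2: dictionaries.* For $D\subset J$ and $t+|D|\le t_0+2$, we define a matrix $W_t(D)$ with columns indexed by $J\setminus D$. The list $\mathcal D_t(D)$ consists of these columns and the $x^l$ with $l\notin D$.

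Start with $W_0(D)=0$. To obtain $W_{t+1}(D)$, compute
$$\hat y_j=\operatorname{res}\big(x^j;\mathcal D_t(D\cup\{j\})\big),\qquad j\in J\setminus D.$$
Form the matrix with columns $\hat y_j/\|\hat y_j\|$, with $0/0=0$. Project it, in Frobenius norm, onto $\{W:\|W\|_2\le15\sqrt{dm/p}\}$. By induction, $\mathcal D_t(D)$ is a function of the columns outside $D$.

*Step 3: conditional variances.* For $w=e_i+ae_j$ with $D(w)\subset J$, let
$$S_H(w)=\big\|\operatorname{res}\big(x^i;\ \{x_w^l\}_{l\ne i}\cup\mathcal D_{t_0}(D(w))\big)\big\|^2.$$
Take the first block $H$ disjoint from $D(w)\cup\{1\}$, and put $\hat\omega(w)=S_H(e_1)/S_H(w)$. Formula (6) then estimates $\Omega/\Omega_{11}$.

*Step 4: the overall scale.* This step is needed only for $\Theta$, and it uses the full original matrix. Let $\mathcal K=\{A'\otimes B':A'\in\mathcal S_m(d),B'\in\mathcal S_f(d)\}$. Choose $\Sigma'\in\mathcal K$ such that, for every $\Sigma''\in\mathcal K$,
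$$\big|z^TG(2G-I)z-\operatorname{tr}G(2G-I)\big|\le\tfrac14\|2G-I\|_F^2+C_3d(m+f)L,\tag{8}$$
where $G=G(\Sigma',\Sigma'')$ and $z=\Sigma'^{-1/2}\operatorname{vec}X$. Write $\Sigma'^{-1}=\Omega'\otimes\Pi'$ and set
$$\hat\Theta=\operatorname{med}_j\big(\Omega'_{jj}/\hat\Omega_{jj}\big)\,\operatorname{med}_i\big(\Pi'_{ii}/\hat\Pi_{ii}\big)\;\hat\Omega\otimes\hat\Pi.\tag{9}$$

The choices above are made from semialgebraic sets, so they can be made measurably. Whenever a step is undefined, its output is set arbitrarily.

### 2.3. The estimator for replicates

Let $n\ge1$. Define $\mathcal F(d_A,d_B,s,\kappa)$ to be the class of models satisfying three conditions:

- $A\in\mathcal S_m(d_A)$ and $B\in\mathcal S_f(d_B)$;
- $\Omega$ and $\Pi$ have at most $s$ nonzero entries in total, so that $s\ge m+f$;
- the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

Put $\ell=\log(nmf\kappa)$, $\nu=nf$ and $\gamma=e^{-C_4\ell}$. Lemma 4.4 provides a finite mixture density $Q$ for the whole sample.

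For a density $q$ on $\mathbb R^\nu$, let $Tq$ be the density of $(Y-Y')/\sqrt2$, where $Y,Y'$ are independent with density $q$. Choose the integer $l_0$ with $10L\le2^{l_0}<20L$.

Given $w=e_i+ae_j$, list the columns outside $D(w)$ as $y_1,y_2,\dots$. Let $q_t$ be the conditional density of $y_t$ under $Q$, given the observed $y_1,\dots,y_{t-1}$. Define
$$\hat q(y)=\operatorname*{average}_{t,\,b,\,\lambda}\ \lambda^{-\nu}\,(T^{l_0}q_t)\Big(\frac{y-\sum_{l\ne i}b_lx_w^l}{\lambda}\Big).\tag{10}$$
Here $\lambda$ ranges over $\gamma\mathbb Z\cap(0,1/\gamma]$, and $b$ ranges over the $2d_A$-sparse vectors with entries in $\gamma\mathbb Z\cap[-1/\gamma,1/\gamma]$.

Use $\hat\omega(w)=2\pi e\,\hat q(x^i)^{2/\nu}$ in (6), and set
$$\hat\Theta=\hat\Omega\otimes\hat\Pi\big/\hat\theta,\qquad\hat\theta=2\pi e\,Q(X)^{2/(nmf)}.\tag{11}$$

## 3. Theoretical results

In each upper bound, the tolerance in (6) is a sufficiently large constant multiple of the stated entrywise rate.

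**Theorem 3.1.** *Let $n=1$ and $N\ge C_0d^2L^4$, and put*
$$\eta=\sqrt{\frac LN}+\frac{d^2L^4}{N}.$$
*The estimators of Section 2.2 have the following properties.*

*(i) For every $A\in\mathcal S_m(d)$ and every $B\succ0$, with probability at least $1-(m\vee f)^{-2}$, the matrix $\hat\Omega$ is $C\eta$-accurate for $\Omega/\Omega_{11}$.*

*(ii) If also $B\in\mathcal S_f(d)$ and $d\eta\le1$, then with probability at least $1-3(m\vee f)^{-2}$,*
$$\|\hat\Theta-\Theta\|_2\le Cd\eta\,\|\Theta\|_2.$$
*In particular, the relative error is $O(d\sqrt{L/N})$ when $N\ge C_0d^4L^7$.*

**Theorem 3.2.** *Let $n\ge1$ and $N\ge C_0L$, and suppose that*
$$\eta_A=\sqrt{\frac L{nf}}+\frac{\ell}{nf}\Big(d_A+\frac{sL}m\Big),\qquad
\eta_B=\sqrt{\frac L{nm}}+\frac{\ell}{nm}\Big(d_B+\frac{sL}f\Big)$$
*are at most $1/C_0$. For every model in $\mathcal F(d_A,d_B,s,\kappa)$, the estimators of Section 2.3 satisfy the following with probability at least $1-3(m\vee f)^{-2}$.*

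*(i) $\hat\Omega$ is $C\eta_A$-accurate for $(\det\Pi)^{1/f}\,\Omega$, and $\hat\Pi$ is $C\eta_B$-accurate for $(\det\Omega)^{1/m}\,\Pi$.*

*(ii) If $\delta=\Lambda_A\eta_A+\Lambda_B\eta_B\le1$, then $\|\hat\Theta-\Theta\|_2\le C\delta\|\Theta\|_2$.*

**Theorem 3.3.** *Let $B=I$ be known.*

*(i) Suppose $d\ge3$, $m\ge C_0d^2$ and $nf\ge d^2\log^2m$. For every estimator $\hat\Theta$ there is $A\in\mathcal S_m(d)$, with the eigenvalues of $\Omega$ in $[1/2,3/2]$, such that with probability at least $1/6$,*
$$\|\hat\Theta-\Theta\|_2\ge c\,d\sqrt{\log(m/d^2)/(nf)}\;\|\Theta\|_2.$$

*(ii) Suppose $m\ge C_0(nf)^2$. For every estimator $\hat\Sigma$ there is $A\in\mathcal S_m(4)$ such that $\|\hat\Sigma-\Sigma\|_2\ge\|\Sigma\|_2/5$ with probability at least $1/2$.*

### 3.1. Discussion

Apply Theorem 3.3(i) to the larger factor. Together with Theorem 3.1, it shows that for $n=1$, $d\ge3$ and $N\ge C_0d^4L^7$, the minimax relative error in probability over all of $\mathcal S_m(d)\times\mathcal S_f(d)$ has order $d\sqrt{L/N}$. In this range, arbitrary unknown conditioning of both factors costs only a constant factor.

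For $d_A,d_B\le d$ we may take $s=d(m+f)$ in Theorem 3.2, which gives
$$\delta\le C\Big(d\sqrt{\frac L{nN}}+\frac{d^2L\ell}{nN}\Big).$$
The first term dominates once $nN\ge d^2L\ell^2$, and it is optimal when $d\ge3$ and $m\vee f\ge d^3$. If $n$ and $\kappa$ are polynomial in the dimensions, this covers degrees up to order $\sqrt{nN}/L^{3/2}$. For bounded degrees, $\log\kappa$ may have order $\sqrt{nN/L}$ without affecting the rate.

By (3), the leading term $\Lambda_A\sqrt{L/(nf)}+\Lambda_B\sqrt{L/(nm)}$ is, up to a constant, no larger than (2) or the bound of [21, Theorem 3.3]. Under (A2) we also recover the covariance statement. A relative error $\delta'\le1/(2\kappa^2)$ for $\Theta$ gives $\|\hat\Theta^{-1}-\Sigma\|_2\le2\kappa^2\delta'\|\Sigma\|_2$.

Gemini keeps two advantages under (A2). It runs in polynomial time, and its bounds can be smaller where our second-order terms dominate.

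### 3.2. Related work

The closest work is [21]. Other analyses of sparse matrix and tensor models [4, 9, 15, 16, 18] also restrict the spectra or norms of the factors. Zhan and Katzfuss [20] study inverse Cholesky factors with prescribed sparsity patterns.

Franks, Oliveira, Ramachandran and Walter [5] obtain bounds free of condition numbers for unstructured factors; see also He and Cheng [7] for tensors. For matrices, the error in the larger factor has order $\sqrt{(m\vee f)/(nN)}$ up to logarithms, so consistency requires $n\to\infty$. We know of no earlier estimator that is consistent for bounded $n$ over sparse factors with unrestricted spectra.

For independent observations, optimal rates appear in [2, 13], and graph recovery without condition numbers appears in [8, 10]. Estimating a precision entry by regressing a pair of variables on the others comes from [13]. Theorem 3.3(i) adapts the construction of [2, 3]. We include it to cover our range of dimensions and claim no novelty for it.

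Several other ingredients have precedents.

- Discarding rows to control an unstructured nuisance factor is used in [5].
- Steps 1 and 4 are estimators based on tests, in the tradition of Le Cam and Birgé [1].
- Recovering large eigendirections from random vectors is the principle behind randomized range finders [6].
- The sequential use of a mixture code follows Yang and Barron [19].
- Lemma 4.5 is a density analogue of the fact that Minkowski sums enlarge sets of large Gaussian measure, a theme of Talagrand's convexity problem; see [14].

## 4. Estimation of the conditional variances

Both upper bounds reduce to the following lemma. Let $\mathcal W$ consist of the vectors $e_i$ and the vectors $e_i\pm ae_j$ with $i<j$, $a\in2^{\mathbb Z}$ and $1/4\le a^2\Omega_{jj}/\Omega_{ii}\le4$. This set is nonrandom and has at most $3m^2$ elements.

**Lemma 4.1.** *If $|\hat\omega(w)/(w^T\Omega w)-1|\le\tau\le1/10$ for all $w\in\mathcal W$, then (6) is $4\tau$-accurate for $\Omega$. The same holds with $\Omega$ replaced by a positive multiple.*

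### 4.1. Bounds for one matrix

Assume the conditions of Theorem 3.1(i), and fix a block $H$.

**Lemma 4.2.** *With probability at least $1-e^{-cm}$, an acceptable pair exists, and there is $\lambda>0$ such that $V=\lambda\hat B^{-1/2}B\hat B^{-1/2}$ has at most $2r$ eigenvalues above $4$ and at most $2r$ below $1/4$. The event and $\lambda$ depend on the data only through $X_H$.*

Condition on $X_H$ in this event. Rescaling $\hat B$ does not change $\hat\omega$, so we may take $\lambda=1$. Write $V=V_0+FF^T$, where $F\in\mathbb R^{p\times2r}$ accounts for the $2r$ largest eigenvalues. Then
$$\|V_0\|_2\le4,\qquad p/5\le\operatorname{tr}V_0\le4p.\tag{12}$$
We have no bound on $F$. Define
$$b_t(D)=\min\big\{\|P_{\mathcal L}^\perp F\|_F^2:\ \mathcal L\text{ is spanned by at most }2dk\text{ members of }\mathcal D_t(D)\big\}.$$
The next result says that the dictionaries nearly span $F$, however large $F$ is.

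**Theorem 4.3.** *With conditional probability at least $1-Ce^{-10L}$, we have $b_{t_0}(D)\le Cd^2L^2$ for all $D\subset J$ with $|D|\le2$.*

### 4.2. Bounds for the mixture code

**Lemma 4.4.** *There is a finite Gaussian mixture $Q$ such that $Q\ge e^{-Cs\ell}P$ pointwise for the sample density $P$ of every model in $\mathcal F(d_A,d_B,s,\kappa)$.*

*Assume also the conditions of Theorem 3.2. Fix $w$, and let $\varphi_t$ be the true conditional density of $y_t$ given its predecessors. With probability at least $1-e^{-cm}$, there is an index $t$ such that $q_t\ge e^{-Cs\ell/m}\varphi_t$ outside a set of $\varphi_t$-measure at most $e^{-36}$.*

The next lemma removes the unknown mean of $\varphi_t$ and makes the exceptional set exponentially small.

**Lemma 4.5.** *Let $\varphi$ and $\varphi_0$ be the densities of $\mathcal N(\mu,\Gamma)$ and $\mathcal N(0,\Gamma)$. Suppose that a density $q$ satisfies $q\ge e^{-R}\varphi$ outside a set of $\varphi$-measure at most $e^{-36}$. Then, for every $l\ge1$,*
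$$T^lq\ge e^{-2^l(R+1)}\varphi_0$$
*outside a set of $\varphi_0$-measure at most $e^{-2^l}$.*

## 5. Conclusion

Bounded spectra are not needed to estimate a sparse Kronecker precision matrix at the optimal rate from one observation. For the covariance matrix, some restriction is needed in general. We leave two questions open: whether the range $N\gtrsim d^4L^7$ can be extended to $N\gtrsim d^2L$ with no dependence on $\kappa$, and for which ill-conditioned models these rates can be attained in polynomial time.

## Appendix A. Proof of Theorem 3.1

We use the following standard facts. Here $z$ is a standard Gaussian vector.

- **(F1)** For symmetric $M$, with probability at least $1-2e^{-u}$, we have $|z^TMz-\operatorname{tr}M|\le C(\|M\|_F\sqrt u+\|M\|_2u)$.
- **(F2)** A 1-Lipschitz function of $z$ is within $u$ of its median with probability at least $1-2e^{-u^2/2}$. With the same probability, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+u$ of $\sqrt a$.
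- **(F3)** Any $q$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(Cq\Delta)^v$ sign patterns in $\{-,0,+\}^q$; see [12, 17].

### A.1. Proof of Lemma 4.1

The diagonal bounds imply that the vectors used in (6) belong to $\mathcal W$. Hence
$$|\tilde\Omega_{ij}-\Omega_{ij}|\le\tau\frac{\Omega_{ii}+a^2\Omega_{jj}}{2a}\le\tfrac54\tau\sqrt{\Omega_{ii}\Omega_{jj}}.$$
In units of $\sqrt{\Omega_{ii}\Omega_{jj}}$, the threshold lies between $1.8\tau$ and $2.2\tau$. Thus every true zero is set to zero, and every discarded entry has true magnitude at most $3.45\tau$ in these units. ∎

### A.2. Nets free of condition numbers

**Lemma A.1.** *Fix $\Gamma\succ0$ of the appropriate size. Every subset of $\{G(\Gamma,A'_{HH}):A'\in\mathcal S_m(d)\}$ contains an $e^{-10L}$-net of itself, in Frobenius norm, of size at most $e^{CdmL}$. The same holds for $\{G(\Gamma,\Sigma'):\Sigma'\in\mathcal K\}$, with size at most $e^{Cd(m+f)L}$.*

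*Proof.* There are at most $(m+1)^{dm}$ supports for $A'^{-1}$. Fix one. By Cramer's rule, each entry of $G$ is a ratio $g_1/g_2$ of polynomials in at most $dm$ variables. The degrees are at most $e^{CL}$, and $g_2$ does not vanish on positive definite matrices.

The entries of $G$ lie in $[-1,1]$. Apply (F3) to the polynomials $g_2(g_1-xg_2)$, for all entries and all $x$ in a grid of $[-1,1]$ of mesh at most $e^{-12L}$. There are at most $e^{CdmL}$ sign patterns. Two matrices with the same pattern differ by at most $e^{-12L}$ in each entry. Keep one member of the subset for each pattern that occurs in it.

The second claim follows in the same way, with at most $d(m+f)$ variables. ∎

### A.3. Proof of Lemma 4.2

*The true pair is acceptable.* At the true pair, (7) equals $ZGZ^T$. Here $Z$ is a $p\times h$ standard Gaussian matrix, $0\prec G\prec I$ and $\operatorname{tr}G=h/2$.

Fix $G$. By (F1) and a $1/4$-net of the sphere in $\mathbb R^p$, with probability greater than $1/2$,
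$$\|ZGZ^T-(h/2)I\|_2\le C(\sqrt{hp}+p)\le h/20,$$
provided $c_0$ is small.

Let $T_+$ and $T_-$ be the maximum and minimum of $\|PZG^{1/2}\|_F$ over orthogonal projections $P$ of rank $r$. Their squares are the sums of the $r$ largest and the $r$ smallest eigenvalues of $ZGZ^T$. Both are 1-Lipschitz in $Z$, with medians in $[\sqrt{0.45rh},\sqrt{0.55rh}]$. By (F2),
$$T_+^2\le0.9rh,\qquad T_-^2\ge0.3rh$$
except with probability $4e^{-crh}$.

Since $h\ge m/5$, for large $C_1$ we can take a union bound over the net of Lemma A.1. On the event $\|Z\|_2\le3\sqrt m$, passing from the net to any $G$ changes each eigenvalue by at most one. So the true pair is acceptable with probability at least $1-e^{-cm}$.

*Two acceptable pairs are close.* Acceptability is preserved by $(A',B')\mapsto(\lambda A',B'/\lambda)$. By continuity, choose $\lambda$ with $\operatorname{tr}G(A_{HH},\lambda\hat A_{HH})=h/2$. The trace with the arguments reversed is then also $h/2$. Both pairs are therefore tested against the same matrix
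$$M=X_H(A_{HH}+\lambda\hat A_{HH})^{-1}X_H^T.$$
Each of the quadratic form inequalities
$$M\le hB,\qquad M\ge hB/4,\qquad M\le h\hat B/\lambda,\qquad M\ge h\hat B/(4\lambda)$$
holds on a subspace of codimension less than $r$. Hence each of $\lambda B\le4\hat B$ and $\lambda B\ge\hat B/4$ holds on a subspace of codimension less than $2r$. The min–max principle completes the proof. ∎

### A.4. A regression bound

Continue to condition on $X_H$. If $D(w)\subset J$, the noise in (5), after Step 1, has the form
$$\varepsilon_w/\sigma_w=\zeta_w+Fg_w,\qquad\zeta_w\sim\mathcal N(0,V_0),\quad g_w\sim\mathcal N(0,I_{2r}).$$
The two summands are its projections onto complementary eigenspaces of $V$. For $w=e_j$ we write $\zeta_j,g_j,\sigma_j$.

**Lemma A.2.** *Let $y=y_0+\sigma(\zeta+Fg)$ with $(\zeta,g)$ as above. Let $\mathcal D$ have at most $2m$ members, and let $(\mathcal D,y_0)$ be independent of $(\zeta,g)$. Suppose that $y_0$ lies in the span of at most $2d$ members. Let $b$ be the minimum of $\|P_{\mathcal L}^\perp F\|_F^2$ over spans $\mathcal L$ of at most $2dk$ members. Then, with probability at least $1-Ce^{-20L^2}$, the vector $\hat y=\operatorname{res}(y;\mathcal D)$ satisfies*
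$$\|\hat y/\sigma-\zeta\|^2+\big|\|\hat y\|^2/\sigma^2-\|\zeta\|^2\big|\le C(L^2b+dkL).$$

*Proof.* Take $\sigma=1$ and condition on $(\mathcal D,y_0)$. Fix a span $\mathcal L_0$ of at most $4dk$ members that contains $y_0$ and satisfies $\|P_{\mathcal L_0}^\perp F\|_F^2\le b$.

Consider the spaces $\mathcal M=\mathcal L+\mathcal L_0+\operatorname{col}(F)$, where $\mathcal L$ is spanned by at most $4dk$ members. There are at most $(2m+1)^{4dk}$ of them, each of dimension at most $8dk+2r$. By (F1) and (12), with the stated probability,
$$\max_{\mathcal M}\|P_{\mathcal M}\zeta\|^2\le a:=CdkL,\qquad\|\Delta_0\|^2\le CL^2b,\quad\text{where }\Delta_0=P_{\mathcal L_0}^\perp Fg.$$

Both $\Delta=\hat y-\zeta$ and $\Delta_0$ lie in one of these spaces. Also $\zeta+\Delta_0\in y+\mathcal L_0$. By the optimality of $\hat y$,
$$\|\zeta\|^2+\tfrac12\|\Delta\|^2-2a\le\|\hat y\|^2\le\|\zeta+\Delta_0\|^2\le\|\zeta\|^2+2\|\Delta_0\|^2+a.$$
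Both bounds follow. ∎

### A.5. Proof of Theorem 4.3

Let $\bar\Omega_{jl}=\Omega_{jl}/\sqrt{\Omega_{jj}\Omega_{ll}}$, so that $\|\bar\Omega\|_2\le d$. The matrices $[\zeta_j]_{j\in J}$ and $[g_j]_{j\in J}$ are matrix normal with column covariance $\bar\Omega_{JJ}$. By (F1), (F2) and (12), with probability at least $1-Ce^{-10L}$,
$$p/6\le\|\zeta_j\|^2\le5p\ \text{ and }\ \|g_j\|^2\le Cr\quad(j\in J),\qquad\big\|[\zeta_j]_{j\in J}\big\|_2\le6\sqrt{dm}.\tag{13}$$
Put $u_j=\zeta_j/\|\zeta_j\|$. On (13), any matrix of columns $u_j$ with distinct indices has norm at most $15\sqrt{dm/p}$.

Writing $v_j$ for the columns of $W_t(D)$, define
$$\mu_t(D)=\frac pm\sum_{j\in J\setminus D}\|v_j-u_j\|^2.$$
All sets in the recursion satisfy $|D|\le3L$. There are at most $e^{5L^2}$ triples $(t,D,j)$, so we may take union bounds over events of probability $Ce^{-20L^2}$. Until $C_2$ is chosen below, the constants $C$ do not depend on it.

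*Part 1: accurate columns $v_j$ give a small $b_t(D)$.* We claim that
$$b_t(D)\le Cr\big(d+\mu_t(D)/k\big).\tag{14}$$
Let $J_1$ be the set of nodes in $J\setminus D$ with no neighbor in $D$. Then $|J_1|\ge|J|-d|D|\ge m/2$. For $j\in J_1$ put $c_j=\zeta_j-\|\zeta_j\|v_j$. The vector
$$Fg_j+c_j=\varepsilon_{e_j}/\sigma_j-\|\zeta_j\|v_j$$
lies in the span of at most $d+1$ members of $\mathcal D_t(D)$. By (13) and the norm constraint on $W_t(D)$,
$$\sum_{j\in J_1}\|c_j\|^2\le5m\mu_t(D),\qquad\big\|[c_j]_{j\in J_1}\big\|_2^2\le Cdm.$$

For the analysis only, draw $j_1,\dots,j_k$ independently and uniformly from $J_1$, and put
$$S=\frac1k\sum_{a=1}^kg_{j_a}g_{j_a}^T,\qquad M=\frac1k\sum_{a=1}^kc_{j_a}g_{j_a}^T.$$
The columns of $FS+M$ lie in a span $\mathcal L$ of at most $2dk$ members. Thus, when $S$ is invertible,
$$\|P_{\mathcal L}^\perp F\|_F\le\|M\|_F\|S^{-1}\|_2.\tag{15}$$
Taking expectations over the draws alone gives
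$$\mathbb E\|M\|_F^2\le\frac{\|[c_j]\|_2^2\,\|[g_j]\|_F^2}{|J_1|^2}+\frac1{k|J_1|}\sum_{j\in J_1}\|c_j\|^2\|g_j\|^2\le Cr\big(d+\mu_t(D)/k\big).\tag{16}$$

It remains to control $S$. Call a draw *isolated* if no other draw equals it or is adjacent to it. Each draw fails to be isolated with probability at most $2kd/m\le1/8$. So, with sampling probability at least $3/4$, there are at least $k/2$ isolated draws.

For any fixed sample of this kind, the $g_j$ at the isolated draws are independent standard Gaussian vectors. Since $k\ge64r$, (F2) gives $S\succeq I/8$ except on a data event of probability $2e^{-k/64}$. By Fubini's theorem and Markov's inequality, outside a data event of probability $8e^{-k/64}\le e^{-20L^2}$, the sampling probability of $S\succeq I/8$ is at least $1/2$.

Also, $\|M\|_F^2$ is at most four times (16) with sampling probability at least $3/4$. Some sample therefore has both properties, and (15) proves (14).

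*Part 2: a small $b_t$ gives more accurate columns.* Suppose that $j\in J\setminus D$ has no neighbor in $D$. The regression mean of $x^j$ lies in the span of fewer than $d$ members of $\mathcal D_t(D\cup\{j\})$. This dictionary and this mean are functions of the columns other than $x^j$, so they are independent of $(\zeta_j,g_j)$.

Apply Lemma A.2, (13), and the inequality $\big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\big\|\le2\|x-y\|/\|y\|$. We get
$$p\,\big\|\hat y_j/\|\hat y_j\|-u_j\big\|^2\le C\big(L^2b_t(D\cup\{j\})+dkL\big).$$
At most $d|D|$ other nodes remain, each with squared error at most $4$. The projection in Step 2 is onto a convex set containing $[u_j]$, so it cannot increase the total squared error.

Let $\mu_t=\max_{|D|\le t_0+2-t}\mu_t(D)$. Using (14) and $p\le m$, we obtain
$$\mu_{t+1}\le C\frac{L^2r}{k}\,\mu_t+C(L^2rd+dkL).$$
Choose $C_2$ so that the coefficient of $\mu_t$ is at most $1/2$. Since $\mu_0\le p$, we get $\mu_{t_0}\le Cd^2L^4$. Then (14) gives $b_{t_0}(D)\le Cd^2L^2$. ∎

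### A.6. Completion of the proof

*Part (i).* Fix $w\in\mathcal W$ with $D(w)\subset J$. The dictionary in Step 3 is a function of the $x_w^l$, so Lemma A.2 applies with $b\le b_{t_0}(D(w))$. By Theorem 4.3, (F1) and (12),
$$\big|S_H(w)/\sigma_w^2-\operatorname{tr}V_0\big|\le C(\sqrt{pL}+d^2L^4)\le C\eta\operatorname{tr}V_0$$
except with probability $Ce^{-10L}$.

The factor $\operatorname{tr}V_0$ cancels in $\hat\omega(w)$, which therefore estimates $w^T\Omega w/\Omega_{11}$ with relative error $C\eta$. Take a union bound over $\mathcal W$ and the four blocks, and apply Lemma 4.1.

*Part (ii).* Put $K=d(m+f)L$. We have $\|G(2G-I)\|_F\le\|2G-I\|_F$ and $\|G(2G-I)\|_2\le1$. Apply (F1) with $u=CK$ on the second net of Lemma A.1. On the event $\|z\|^2\le4mf$, the net approximation changes each side of (8) by at most one. Thus, for large $C_3$, the true $\Sigma$ satisfies (8) with probability at least $1-e^{-10L}$.

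Now test $\Sigma$ and the selected $\Sigma'$ against each other. The tests are invariant under linear changes of coordinates. So we may take $\Sigma=I$ and $\Sigma'=\operatorname{diag}(\lambda_a)$, and write $x$ for the data in these coordinates. Put $\psi(\lambda)=(1-\lambda)/(1+\lambda)$.

The two quadratic forms in (8) are $\pm\sum_ax_a^2\psi(\lambda_a)/(1+\lambda_a)$, so they sum to zero. The two traces sum to $\sum_a\psi(\lambda_a)^2$, which also equals $\|2G-I\|_F^2$ in both tests. Adding the two inequalities gives
$$\sum_a\psi(\lambda_a)^2\le4C_3K.$$

Return to the original coordinates. The $\lambda_a$ are the products $\alpha_i\beta_j$ of the eigenvalues of $U=\Omega^{1/2}\Omega'^{-1}\Omega^{1/2}$ and $\Pi^{1/2}\Pi'^{-1}\Pi^{1/2}$. Choose $j$ to minimize $\sum_i\psi(\alpha_i\beta_j)^2$. Rescale $\Omega'$ and $\Pi'$ reciprocally so that this $\beta_j$ equals one, which leaves (9) unchanged.

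Since $|\psi(x)|=\tanh(|\log x|/2)$, we have $|\psi(y)|\le|\psi(xy)|+|\psi(x)|$. Hence
$$\frac1m\sum_i\psi(\alpha_i)^2+\frac1f\sum_j\psi(\beta_j)^2\le\frac{CK}{mf}\le\frac{CdL}N.$$

Let $a_j=\Omega^{1/2}e_j/\sqrt{\Omega_{jj}}$. These are unit vectors with $\Omega'_{jj}/\Omega_{jj}=a_j^TU^{-1}a_j$ and $\|\sum_ja_ja_j^T\|_F=\|\bar\Omega\|_F\le\sqrt{dm}$. Using $(1-1/x)_+\le2|\psi(x)|$, we find
$$\frac1m\sum_j\Big(1-\frac{\Omega'_{jj}}{\Omega_{jj}}\Big)_+\le\frac{\sqrt{dm}}m\,\|(I-U^{-1})_+\|_F\le Cd\sqrt{L/N}.$$
The same bound holds with $\Omega$ and $\Omega'$ interchanged. By Markov's inequality, at least three quarters of the ratios $\Omega'_{jj}/\Omega_{jj}$ are $1+O(d\sqrt{L/N})$. The same argument applies to $\Pi$.

By part (i), the product of the medians in (9) is therefore $\Omega_{11}\Pi_{11}(1+O(d\eta))$. Combining this with (3) and (4) for both factors proves (ii). ∎

## Appendix B. Proof of Theorem 3.2

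Normalize $\det B=1$. Then the eigenvalues of $A$ lie in $[\kappa^{-1},\kappa]$, and those of $B$ lie in $[\kappa^{-2},\kappa^2]$. Put $\bar B=I_n\otimes B$.

### B.1. Proof of Lemma 4.4

Partition the normalized pairs $(\Omega,\Pi)$ by their supports and by a grid of mesh $e^{-C\ell}$ for their nonzero entries. There are at most $e^{Cs\ell}$ cells. Choose a model $\Theta'$ in each nonempty cell.

For a fine enough mesh, $(1-\epsilon)\Theta\preceq\Theta'\preceq(1+\epsilon)\Theta$ throughout the cell, where $\epsilon=1/(4nmf)$. The sample density with precision $\Theta'/(1+\epsilon)$ is then at least $(1-2\epsilon)^{nmf/2}P\ge P/2$ everywhere. Let $Q$ be the average of these densities. Then $Q\ge e^{-K}P$ with $K=Cs\ell$, and the inequality passes to marginals.

For $R\ge2$, let $\pi_t$ be the $\varphi_t$-measure of $\{q_t<e^{-R}\varphi_t\}$. It is a function of $y_1,\dots,y_{t-1}$. Put $\xi_t=(q_t(y_t)/\varphi_t(y_t))^{1/R}$. Hölder's inequality gives
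$$\mathbb E[\xi_t\mid y_1,\dots,y_{t-1}]\le\pi_t/e+(1-\pi_t)^{1-1/R}\le1-\pi_t/8.$$
Since there are at least $m-2$ indices, successive conditioning yields
$$\mathbb E\prod_t\xi_t\,\mathbb I(\pi_t>e^{-36})\le\exp\big(-(m-2)e^{-36}/8\big).$$
But $\prod_t\xi_t\ge e^{-K/R}$ always. So the probability that every $\pi_t$ exceeds $e^{-36}$ is at most $\exp(K/R-(m-2)e^{-36}/8)$. Take $R=CK/m$ with $C$ large. ∎

### B.2. Proof of Lemma 4.5

We use Nelson's hypercontractive inequality [11] in the following form. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\pm I/\sqrt2$, then for every $\alpha>1$ and every Borel set $E$,
$$\mathbb E\big[\mathbb P(Z\in E\mid Z')^{2\alpha-1}\big]\le\mathbb P(Z\in E)^{(2\alpha-1)/\alpha}.$$

Suppose that $q\ge e^{-R}\varphi$ outside a set $E$ of $\varphi$-measure at most $e^{-u}$, where $u\ge36$. Let $Y,Y'$ be independent with density $\varphi$, and put $Z=(Y-Y')/\sqrt2$. Restricting the convolution integral gives
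$$Tq(z)\ge e^{-2R}\varphi_0(z)\,\mathbb P(Y\notin E,\ Y'\notin E\mid Z=z).$$
The last factor is at least $1/2$ unless $\mathbb P(Y\in E\mid Z=z)$ or $\mathbb P(Y'\in E\mid Z=z)$ exceeds $1/4$.

After standardizing, apply Nelson's inequality with $\alpha=\sqrt u/2$, followed by Markov's inequality. The exceptional set has $\varphi_0$-measure at most
$$2\cdot4^{\sqrt u-1}e^{-2u+2\sqrt u}\le e^{-(2u-4\sqrt u)}.$$

Thus one application of $T$ replaces $(\varphi,R,u)$ by $(\varphi_0,2R+1,u')$, where $u'=2u-4\sqrt u$. For $u\ge36$ we have $\sqrt{u'}\ge\sqrt{2u}-2$, and hence $\sqrt{u'}-5\ge\sqrt2(\sqrt u-5)$. Iterating from $u=36$ proves the lemma. ∎

### B.3. Completion of the proof

Fix $w=e_i+ae_j\in\mathcal W$. We show that, except with probability $Ce^{-10L}$,
$$\Big|-\log\hat q(x^i)-\frac\nu2\log(2\pi e\sigma_w^2)\Big|\le C\Big(\sqrt{\nu L}+d_A\ell+\frac{sL\ell}m\Big).\tag{17}$$
Condition on the $x_w^l$. They determine the density $\hat q$.

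*Lower bound.* Let $\varphi$ be the true conditional density of $x^i$. By Markov's inequality, $\hat q(x^i)\le e^{10L}\varphi(x^i)$ except with probability $e^{-10L}$. Since $\det\bar B=1$,
$$-\log\varphi(x^i)=\tfrac\nu2\log(2\pi\sigma_w^2)+\tfrac12\chi_\nu^2.$$
Now use (F1) and $\nu\ge L$.

*Upper bound.* Choose the first index $t$ given by Lemma 4.4. It is a function of the conditioning variables. The density $\varphi_t$ is Gaussian with covariance $\sigma_t^2\bar B$, where $\sigma_t^2\in[\kappa^{-1},\kappa]$. By Lemma 4.5 and (F1), a vector $z\sim\mathcal N(0,\sigma_t^2\bar B)$ satisfies
$$-\log T^{l_0}q_t(z)\le\tfrac\nu2\log(2\pi e\sigma_t^2)+C\big(\sqrt{\nu L}+sL\ell/m\big)\tag{18}$$
except with probability $Ce^{-10L}$.

Since $|a|\le2\kappa$, the coefficients $\beta_l$ in (5), the ratio $\sigma_w/\sigma_t$ and its reciprocal are bounded in absolute value by $e^{C\ell}$. So is $\mathbb E\sum_l\|x_w^l\|^2$. The constant here does not depend on $C_4$.

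Round $\beta$ and $\sigma_w/\sigma_t$ to the nearest grid points $b$ and $\lambda$, and put $z'=(x^i-\sum_lb_lx_w^l)/\lambda$. Its conditional law is
$$\mathcal N\Big(\lambda^{-1}\sum_l(\beta_l-b_l)x_w^l,\ (\sigma_w/\lambda)^2\bar B\Big).$$
The expected Kullback–Leibler divergence of this law from $\mathcal N(0,\sigma_t^2\bar B)$ is at most $\gamma^2e^{C\ell}$. For large $C_4$, Pinsker's inequality transfers (18) to $z'$ at an additional cost of $e^{-10L}$ in probability. Also $\nu|\log(\lambda\sigma_t/\sigma_w)|\le1$.

The average (10) has at most $e^{Cd_A\ell}$ terms. Keeping only the term $(t,b,\lambda)$ proves (17).

*The two factors and the scale.* Multiplying (17) by $2/\nu$ shows that $\hat\omega(w)$ has relative error $C\eta_A$. A union bound and Lemma 4.1 give (i) for $\Omega$. Transposition gives (i) for $\Pi$.

Finally, $e^{-Cs\ell}P(X)\le Q(X)\le e^{10L}P(X)$ except with probability $e^{-10L}$. By (F1), $\hat\theta$ estimates $\theta=(\det\Omega)^{1/m}(\det\Pi)^{1/f}$ with relative error
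$$C\big(\sqrt{L/(nmf)}+s\ell/(nmf)\big)\le C\eta_A.$$
The Kronecker product of the two targets in (i) is $\theta\Theta$. Part (ii) now follows from (4) and (11). ∎

## Appendix C. Proof of Theorem 3.3

The data consist of $\nu=nf$ independent $\mathcal N(0,A)$ vectors. By passing to a principal submatrix of an estimator, it suffices to consider the estimation of $\Omega$ or $A$.

*Part (i).* Let $k=\lfloor(d-1)/2\rfloor$ and $g=\lfloor m/(2k)\rfloor$. Take $kg$ left vertices and a set $R$ of $kg$ right vertices, divided into $k$ groups of size $g$.

Give each left vertex $i$ a set $S_i$ containing one vertex of each group. Choose the collection $(S_i)$ uniformly, subject to each right vertex belonging to at most $2k$ sets. With independent fair bits $\theta_i$, put
$$\Omega=I+\tau\sum_i\theta_i\big(e_i\mathbf 1_{S_i}^T+\mathbf 1_{S_i}e_i^T\big),\qquad\tau^2=c_1\frac{\log(m/d^2)}\nu.$$
For small $c_1$ we have $2k\tau\le1/4$, so $\Omega$ has the required sparsity and spectrum.

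Fix $i$, and condition on the other sets and bits. The elements of $S_i$ are then independent, and each is uniform on at least $g/2$ vertices of its group. Let $A_0$ be the covariance when $\theta_i=0$. Its absolute row sums are at most $2$.

For independent copies $S,S'$ of $S_i$, put
$$\alpha=\tau^2\mathbf 1_S^TA_0\mathbf 1_S,\qquad\alpha'=\tau^2\mathbf 1_{S'}^TA_0\mathbf 1_{S'},\qquad\beta=\tau^2\mathbf 1_S^TA_0\mathbf 1_{S'}.$$
Each has absolute value at most $2k\tau^2\le1/32$. Gaussian integration and the Schur determinant formula show that the $\chi^2$ divergence of the mixture under $\theta_i=1$ from the law under $\theta_i=0$ satisfies
$$1+\chi^2=\mathbb E\Big[\frac{(1-\alpha)(1-\alpha')}{1-\alpha-\alpha'-2\beta}\Big]^{\nu/2}\le e^{4\nu k^2\tau^4}\,\mathbb Ee^{2\nu|\beta|}.$$

Given $S$, the numbers $a_l=\sum_{j\in S}|(A_0)_{lj}|$ lie in $[0,2]$ and sum to at most $2k$. Moreover $|\beta|\le\tau^2\sum_{l\in S'}a_l$. Use $e^{xa}\le1+ae^{2x}/2$ for $a\in[0,2]$, and multiply over the groups. This gives
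$$\log(1+\chi^2)\le4\nu k^2\tau^4+\frac{2k}ge^{4\nu\tau^2}\le c_1^2+2(d^2/m)^{1-4c_1}.$$
For suitable constants, $\chi^2\le1/4$. Every test of $\theta_i$ then errs with probability at least $3/8$. Consequently, with probability at least $1/6$, any collection of tests gets at least a quarter of the bits wrong.

Since $(\Omega\mathbf 1_R)_i=k\tau\theta_i$, we may test $\theta_i$ by comparing $(\hat\Omega\mathbf 1_R)_i$ with $k\tau/2$. When a quarter of these tests err,
$$\|\hat\Omega-\Omega\|_2^2\ge\frac{(kg/4)(k\tau/2)^2}{kg}=\frac{k^2\tau^2}{16}.$$
This proves (i).

*Part (ii).* Let $k=\lfloor\sqrt m\rfloor$, and index $k^2$ of the vertices by pairs $(a,b)$. Any remaining variables are independent standard Gaussians. Let $\Delta$ be the Laplacian of the $k$ disjoint paths $(a,1),\dots,(a,k)$.

For a unit vector $v\in\mathbb R^k$, let $E_v$ have entry $v_av_b$ at position $((a,b),(b,a))$ and zeros elsewhere. Put
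$$\Omega_v=M\Delta+k^{-1}I+E_v.$$
This matrix has at most four nonzero entries per row.

The kernel of $\Delta$ consists of the vectors $y\otimes\mathbf 1$. On such a vector, the quadratic form of $\Omega_v$ equals $\|y\|^2+(v^Ty)^2$. Hence $\Omega_v\succ0$ for large $M$, and as $M\to\infty$,
$$A_v=\Omega_v^{-1}\longrightarrow(I-vv^T/2)\otimes\mathbf 1\mathbf 1^T.$$

Choose $e^{ck}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. In the limit, $\|A_v\|_2=k$ and $\|A_v-A_{v'}\|_2\ge\sqrt3k/4$. So, for large $M$, the balls of radius $\|A_v\|_2/5$ around the $A_v$ are disjoint.

The symmetrized Kullback–Leibler divergence for one observation is
$$\tfrac12\operatorname{tr}\big[(E_v-E_{v'})(A_{v'}-A_v)\big]\longrightarrow\tfrac14\|vv^T-v'v'^T\|_F^2\le\tfrac12.$$
For large $M$, all pairwise divergences for the sample are therefore at most $\nu$. Since $k\ge\sqrt{C_0}\,\nu/2$, Fano's inequality proves (ii). ∎
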